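\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lo}{\Lambda^{\circ}}
\newcommand{\strategy}[1]{\begin{center}\fbox{\begin{minipage}{5.9in}#1\end{minipage}}\end{center}}

\title{Exact and Approximate Search Strategies for the Joint Discretization of a Bayesian Network Using Minimum Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Continuous attributes are usually cut into intervals before a Bayesian network is learned from them, and Friedman and Goldszmidt proposed choosing the cuts by minimum description length. Corcoran, Tran and Levine showed how to minimize this score quickly when one node is discretized, the graph is known, and the observed frequencies have an exact idealized form. In this paper we discretize all nodes at once. For a random sample, possibly continuous, from a distribution of the idealized form, we find the global minimizer over graphs and discretizations with probability tending to one, using $m^{o(1)}$ scores for $m$ observations. For arbitrary data and a given graph with at most $d$ parents per node, we come within a factor $1+\eps$ of the least information loss in polynomial time, using $O(d/\eps)$ times the allotted thresholds. A similar guarantee holds for the unknown distribution behind a sample. For a fixed graph, we show that the best polynomial-time approximation ratio for the variable part of the score is $(\Theta(d))^d$ in the worst case, unless $\mathrm P=\mathrm{NP}$.
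\end{abstract}

\section{Introduction}

A Bayesian network describes the distribution of $X_1,\dots,X_n$ by a directed acyclic graph (DAG) and one conditional distribution for each node given its parents. Many methods for learning such a network from $m$ observations need discrete data, and a careless discretization can hide the dependencies that the graph should display. Friedman and Goldszmidt \cite{FG} therefore score a graph and a discretization together, by the length of a code for the model and the original data.

A node with $m_1$ distinct observed values has $2^{m_1-1}$ discretizations. Corcoran, Tran and Levine \cite{CTL} showed that, for large $m$, computing $m_1$ scores suffices to find the best one if the data are \emph{exploded}. This means that the values of an underlying discrete variable have been split into superfluous values with exactly equal conditional frequencies. Their result concerns one node and uses the generating graph. They leave open the case of frequencies subject to sampling error, and the case of continuous data, where $m_1=m$.

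For one node, dynamic programming finds the minimum on any data in cubic time; see Chen, Wheeler and Kochenderfer \cite{CWK}. For several nodes, the methods in \cite{FG,CTL,CWK,MC} revise one node at a time and cycle through the network. This can fail on very simple data. Suppose that $X_1$ and $X_2$ are uniform on $[0,1]$ and always fall on the same side of $1/2$. If neither node has a threshold, then no change to a single node gains any information. The cycle stops, although one threshold at each node would shorten the code by about $m$ bits.

In this paper we treat the joint problem and prove the following.
\begin{enumerate}
\item For a sample from an exploded distribution, a search that computes $m^{o(1)}$ scores finds the exact global minimizer with probability tending to one, and this minimizer is the correct discretization (Theorem \ref{t:exact}). The data may be continuous, all nodes are discretized, and the graph is unknown.
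\item With no assumption on the data, a linear program gives a nearly optimal joint discretization for a given graph with at most $d$ parents per node. For a fixed number of nodes, it approximates the variable part of the score within $7(2d+4)^{d+1}$ in polynomial time (Theorem \ref{t:approx}).
\item For a sample from any distribution with finite information terms, the same program nearly minimizes the information lost from the distribution itself (Theorem \ref{t:oracle}).
\item Unless $\mathrm P=\mathrm{NP}$, the ratio in item 2 cannot be lowered to $(cd)^d$ for an absolute constant $c>0$, and the restriction on the number of nodes cannot be removed (Theorem \ref{t:hard}).
\end{enumerate}

We know of no earlier guarantee for an efficient joint minimization of this score. The closest algorithmic work concerns a single grid. Separating labeled points by the fewest axis-parallel lines is NP-hard \cite{CN}; see \cite{KT} for recent exact algorithms. Linear programming gives constant-factor approximations for rectangle stabbing and point separation \cite{GIK,CDKW}, and our rule for rounding fractional thresholds comes from that work. Muthukrishnan and Suel \cite{MS} approximate grid partitions of one array under superadditive cell costs by allowing extra cuts. In our problem many grids share their axes, the penalty involves products of the numbers of intervals, and most of the empirical information in continuous data is noise.

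\section{Minimum Description Length for Joint Discretization}

Logarithms are natural and $m\ge3$. In a DAG $G$, node $j$ has parent set $\Pi_j$, with $|\Pi_j|\le d$, and \emph{family} $F_j=\{j\}\cup\Pi_j$. A hat on a probability, an entropy or an information means that it is computed from the empirical distribution $\wh P$.

A \emph{discretization} $\Lambda$ gives each node $i$ a set of $t_i$ real thresholds. These cut the line into $k_i=t_i+1$ \emph{bins}, open on the left and closed on the right. We write $X_i^\Lambda$ for the bin containing $X_i$, and $|t|=\sum_it_i$. If node $i$ has $m_i$ distinct observed values, its \emph{candidate} thresholds are the $m_i-1$ smallest of them, with ranks $1,\dots,m_i-1$. A discretization that uses only candidates is a \emph{policy}. The information kept and the information lost are
\[
I_G(\Lambda)=\sum_j I(X_j^\Lambda;X_{\Pi_j}^\Lambda),\qquad
L_G(\Lambda)=\sum_j I(X_j;X_{\Pi_j})-I_G(\Lambda)\ \ge 0 .
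\]
The numbers of parameters and of table cells are
\[
W_G=\sum_j(k_j-1)\prod_{i\in\Pi_j}k_i,\qquad K_G=\sum_j\prod_{i\in F_j}k_i .
\]

Let $H_2(p)=-p\log p-(1-p)\log(1-p)$. Adding the code lengths of \cite{FG} over all nodes gives the score
\[
DL(G,\Lambda)=m\sum_i\wh H(X_i)+\sum_j(1+|\Pi_j|)\log n+\pen_G(\Lambda)-m\wh I_G(\Lambda),
\]
where
\[
\pen_G(\Lambda)=\sum_i\Big[(m_i-1)H_2\Big(\frac{t_i}{m_i-1}\Big)+\log k_i\Big]+\tfrac12W_G\log m .
\]
The bracket is zero if $t_i=0$. When only one node varies, $DL$ differs by a constant from the local score minimized in \cite{CTL}.

The entropy term of node $i$ lies between $t_i\log((m_i-1)/t_i)$ and $t_i\log m+t_i$. Since $\log k_i\le t_i$ and $|t|\le W_G$, we have
\begin{equation}\label{e:pen}
\tfrac12W_G\log m\ \le\ \pen_G(\Lambda)\ \le\ \tfrac72W_G\log m .
\end{equation}
For a given graph, the variable part of the score is the \emph{excess length}
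\[
E_G(\Lambda)=\pen_G(\Lambda)+m\wh L_G(\Lambda).
\]
The difference $DL-E_G$ is nonnegative and does not depend on $\Lambda$. An approximation ratio for $E_G$ therefore implies the same ratio for $DL$.

\section{Information Lost on a Box}\label{s:box}

Both of our searches rely on a comparison of empirical and true information. In this section the graph is fixed, and $P$ is any distribution for which every $I(X_j;X_{\Pi_j})$ is finite.

Consider one family. Let $\mu$ be the product of the laws of $X_j$ and $X_{\Pi_j}$, and let $f=f_j$ be the density of their joint law with respect to $\mu$. A \emph{box} is a product of intervals, one for each member of the family. We write it as $B=B'\times B''$, where $B'$ is the interval for $X_j$. With $D(a,c)=a\log(a/c)-a+c\ge0$, define
\[
\ell(B)=\int_Bf\log f\,d\mu-P(B)\log\frac{P(B)}{\mu(B)}=\inf_{c>0}\int_BD(f,c)\,d\mu .
\]
If $P(B)>0$, the infimum is attained at $c=P(B)/\mu(B)$. The second expression shows that $\ell\ge0$ and that
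\begin{equation}\label{e:super}
\sum_C\ell(C)\le\ell(B)\qquad\text{for any disjoint boxes }C\subseteq B .
\end{equation}

A \emph{fractional grid} $y$ puts weights $y_B\ge0$ on finitely many boxes of each family, so that the following hold within each family.
\begin{itemize}
\item[(F1)] The function $\sum_By_B\mathbf 1_B$ is identically $1$.
\item[(F2)] For each $B'$, the function $\sum_{B''}y_{B'\times B''}\mathbf 1_{B''}$ is a constant $u(B')$. For each $B''$, the function $\sum_{B'}y_{B'\times B''}\mathbf 1_{B'}$ is a constant $w(B'')$.
\end{itemize}
Summing over the boxes of all families, put
\[
|y|=\sum_By_B,\qquad I(y)=\sum_By_BP(B)\log\frac{P(B)}{\mu(B)},\qquad L(y)=\sum_By_B\ell(B).
\]
By (F1), $I(y)+L(y)=\sum_jI(X_j;X_{\Pi_j})$. A discretization is a fractional grid with weight one on each of its cells, and the three quantities are then $K_G$, $I_G$ and $L_G$.

\begin{lemma}\label{l:unif}
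Let the observations be independent draws from $P$, and let $T=\log(mn)$. There is a random variable $\zeta$ such that, with probability at least $1-1/m$, every fractional grid $y$ and every $\eps\in(0,1]$ satisfy
\[
|\wh I(y)-I(y)-\zeta|\le\eps L(y)+C_d\frac{|y|T^2}{\eps m}.
\]
The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
We treat one family, with failure probability $1/(mn)$, and then add over families. Constants $C$ depend only on $d$. Put $\nu=\wh P-P$, let $g$ be $f$ clipped to $[1/m,m]$, and let
\[
V(B,c)=\int_Bf\log^2(g/c)\,d\mu .
\]

\emph{Deviations.} We claim that, with the required probability, all boxes $B$ and all $c\in[1/m,m]$ satisfy
\begin{align}
|\nu(B)|&\le C\big(\sqrt{P(B)T/m}+T/m\big),\label{e:dev1}\\
|\nu(\mathbf 1_B\log(g/c))|&\le C\big(\sqrt{V(B,c)T/m}+T^2/m\big).\label{e:dev2}
\end{align}
Using quantiles, divide each axis into at most $2m$ pieces, each a single point or an interval of probability at most $1/m$. Call a box \emph{aligned} if its sides are unions of pieces. There are $m^{O(d+1)}$ aligned boxes, and $|\log(g/c)|\le2T$. Bernstein's inequality and a union bound give both inequalities for aligned boxes and for $\log c$ in a grid of step $1/m$.

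An arbitrary box exceeds its largest aligned subbox by a set contained in at most $2(d+1)$ aligned slabs, each of probability at most $1/m$. By \eqref{e:dev1}, these slabs have empirical probability $O(T/m)$. Rounding $\log c$ to the grid changes $\sqrt V$ and the left side of \eqref{e:dev2} by at most $1/m$ each. The claim follows.

\emph{Variance.} Let $c\in[1/m,m]$ and $x=f/c$, so that $|\log(g/c)|\le\min(|\log x|,2T)$. For $x\le e^2$ we have $x\log^2x\le CD(x,1)$, because the ratio extends continuously to $[0,e^2]$. For $x\ge e^2$ we have $x\log x\le2D(x,1)$. Hence
\begin{equation}\label{e:var}
V(B,c)\le CT\int_BD(f,c)\,d\mu .
\end{equation}

\emph{Linearization.} Let $\eta(p)=p\log p$ and $\bar P(S)=\max(P(S),1/m)$. For each box $S$,
\begin{equation}\label{e:lin}
\eta(\wh P(S))-\eta(P(S))=\nu(S)\,(1+\log\bar P(S))+O(T^2/m).
\end{equation}
If $P(S)\ge1/m$, the remainder is $D(\wh P(S),P(S))\le\nu(S)^2/P(S)$, and \eqref{e:dev1} applies. Otherwise $\wh P(S)=O(T/m)$, and every term is $O(T^2/m)$. We may take $S$ to be $B'$ or $B''$, regarded as a box whose other sides are the whole line.

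By (F2), any probability measure $Q$ and any function $\phi$ satisfy
\[
\sum_By_BQ(B)\phi(B')=\sum_{B'}u(B')Q(B')\phi(B'),
\]
and likewise for $B''$. The contribution of the family to $I(y)$ is therefore
\[
\sum_By_B\eta(P(B))-\sum_{B'}u(B')\eta(P(B'))-\sum_{B''}w(B'')\eta(P(B'')),
\]
and the same formula holds with hats. Both $\sum u$ and $\sum w$ are at most $\sum_By_B$. Put
\[
c_B=\frac{\bar P(B)}{\bar P(B')\bar P(B'')}\in[1/m,m].
\]
Apply \eqref{e:lin}, use (F2) again with $Q=\wh P$ and $Q=P$, and note that $\sum_By_B\nu(B)=0$ by (F1). Up to an error $O(\sum_By_BT^2/m)$, the contribution to $\wh I(y)-I(y)$ is
\[
\sum_By_B\nu(B)\log c_B=\nu(\log g)-\sum_By_B\,\nu(\mathbf 1_B\log(g/c_B)).
\]
The term $\nu(\log g)$ does not depend on $y$, and is this family's share of $\zeta$. If $P(B)\ge1/m$, then $c_B=P(B)/\mu(B)$, so \eqref{e:var} gives $V(B,c_B)\le CT\ell(B)$. Otherwise $V(B,c_B)\le4T^2/m$. In either case, the right side of \eqref{e:dev2} is at most $\eps\ell(B)+CT^2/(\eps m)$. Summing with weights $y_B$ completes the proof.
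\end{proof}

\section{Minimizing the Score for Exploded Distributions}\label{s:exact}

Suppose that each $X_i$ either has finite support or is \emph{continuous}, meaning that it has no atoms. We call $P$ \emph{exploded} if there is a discretization $\Lo$, with bins of positive probability, for which $Z=X^{\Lo}$ has the following two properties.
\begin{itemize}
\item Given $Z$, the $X_i$ are independent, and the law of $X_i$ depends only on $Z_i$.
\item Adjacent values of $Z_i$ give different conditional laws for $Z_{-i}=(Z_l)_{l\ne i}$.
\end{itemize}
This is the construction of \cite{CTL}, applied at every node and to the distribution in place of the observed frequencies. It is also essentially the model of \cite{MC}. The second property says that no threshold of $\Lo$ is superfluous.

We call the thresholds of $\Lo$ \emph{true}, and call a DAG \emph{valid} if the law of $Z$ factors according to it. The \emph{distance} between two thresholds of node $i$ is the probability that $X_i$ falls between them.

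\subsection*{Coarse-to-Fine Search Strategy}

Let $\mathcal G$ be a set of DAGs, for example all DAGs on $n$ nodes, and let $b=\lceil\log\log m\rceil$. Ties below are broken by a fixed rule based on ranks.

\strategy{For each $G\in\mathcal G$, begin with no thresholds, and repeat the following for $h=2^{\lceil\log_2m\rceil},\dots,4,2,1$.
\begin{enumerate}
\item At each node with $m_i\le\log m$, mark every candidate. At each other node, mark the candidates whose rank is a multiple of $h$ and lies within $h\log^4m$ of zero or of the rank of a current threshold of that node.
\item Among policies that consist of at most $b$ marked candidates in total, move to one with the smallest $DL(G,\cdot)$. Erase the marks.
\end{enumerate}
Return the best of the final pairs $(G,\Lambda)$.}

\begin{theorem}\label{t:exact}
Fix an exploded distribution $P$ and a set $\mathcal G$ that contains a valid DAG. On $m$ independent observations, the search computes $(\log m)^{O(\log\log m)}$ scores and takes time $m^{1+o(1)}$. With probability tending to one, its output $(\wh G,\wh\Lambda)$ has the following properties.
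\begin{enumerate}
\item[(a)] It minimizes $DL$ over all graphs in $\mathcal G$ and all policies.
\item[(b)] The graph $\wh G$ is valid and minimizes $W_G(\Lo)$ among valid graphs in $\mathcal G$.
\item[(c)] At each node, $\wh\Lambda$ has as many thresholds as $\Lo$, and corresponding thresholds are at distance $O(\log^3m/m)$.
\end{enumerate}
\end{theorem}

For the rest of this section, constants may depend on $P$ and $n$, and statements about the sample hold with probability tending to one. A monotone transformation makes each continuous node uniform on $[0,1]$. Every true bin and every value of a finite node is observed, so $\Lo$ induces a policy, which we also call $\Lo$.

\subsection{A Closer Look at Missing Thresholds}

For a discrete vector $Y$, let $\TC(Y)=\sum_iH(Y_i)-H(Y)$. The chain rule gives $I_G(\Lambda)\le\TC(X^\Lambda)$, and $I_G(\Lo)=\TC(Z)$ if and only if $G$ is valid. Each density $f_j$ is a function of $Z$, so $L_G(\Lo)=0$.

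\begin{lemma}\label{l:locate}
Fix $a>0$. The following holds simultaneously for all valid $G$, all $1\le h\le2m/\log^4m$, and all policies $\Lambda$ with $|t|\le b$. If
\[
DL(G,\Lambda)\le DL(G,\Lo)+ah\log m,
\]
then each true threshold is within distance $O(h\log^3m/m)$, and within $O(h\log^3m)$ ranks, of a threshold of $\Lambda$ at the same node.
\end{lemma}

\begin{proof}
Since $\pen_G(\Lo)=O(\log m)$, we have $\wh I_G(\Lo)-\wh I_G(\Lambda)\le O(h\log m/m)$. Apply Lemma \ref{l:unif} with $\eps=1/2$ to both discretizations. The term $\zeta$ cancels, and $K_G=O(b^n)=O(\log m)$. Thus
\begin{equation}\label{e:small}
L_G(\Lambda)=O(h\log^3m/m)=o(1).
\end{equation}
For any node $i$, data processing gives
\[
I_G(\Lambda)\le\TC(X^\Lambda_{-i})+I(X_i^\Lambda;X_{-i}^\Lambda)\le\TC(Z_{-i})+I(X_i^\Lambda;Z_{-i}).
\]
Subtract this from $\TC(Z)=\TC(Z_{-i})+I(Z_i;Z_{-i})$. Since $X_i$ and $Z_{-i}$ are independent given $Z_i$, we obtain
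\[
L_G(\Lambda)\ge I(Z_i;Z_{-i}\mid X_i^\Lambda).
\]

Let $p$ be the least probability of a true bin. Suppose that a true threshold of node $i$ is at distance at least $\rho>0$ from all thresholds of $\Lambda$ at that node. One bin of $\Lambda$ then contains probability at least $\min(\rho,p)$ from each of the two adjacent true bins. Let $Q_1\ne Q_2$ be the laws of $Z_{-i}$ given those true bins, and let $Q$ be its law given the bin of $\Lambda$. By Pinsker's inequality,
\[
L_G(\Lambda)\ge\min(\rho,p)\,[\KL(Q_1\|Q)+\KL(Q_2\|Q)]\ge\tfrac14\min(\rho,p)\,\|Q_1-Q_2\|_1^2 .
\]
Together with \eqref{e:small}, this bounds the distance. The bound on ranks follows from \eqref{e:dev1}.
\end{proof}

\subsection{A Closer Look at Superfluous Thresholds}

The error per cell in Lemma \ref{l:unif} is larger than the penalty per parameter, so that lemma cannot exclude extra thresholds. We will show that the cost of coding a threshold pays, to first order, for the freedom to choose its position. The argument is a continuous form of the weighted union bound used in description length estimation \cite{BC}. Put
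\[
U(t)=\sum_{i\text{ continuous}}t_i\log(m/t_i).
\]

\begin{lemma}\label{l:volume}
Let $\Gamma(\Lambda)$ be a statistic that depends on $\Lambda$ only through the way $\Lambda$ divides the sample. Suppose that $\mathbb Ee^{\Gamma(\Lambda)}\le e^{\beta(t)}$ for every nonrandom $\Lambda$ with at most $t_i$ thresholds at each node $i$.

Let $\wh\Lambda$ be a policy whose threshold ranks are determined by the ranks of the data. Let $t$ be its vector of threshold counts. Let $s$ be the number of its thresholds at continuous nodes that lie within distance $\log^4m/(2m)$ of a true threshold. Then
\[
\Gamma(\wh\Lambda)\le\beta(t)+U(t)-s\log m+O((|t|+1)\log\log m).
\]
\end{lemma}

\begin{proof}
For a finite node, let $\psi_i$ be counting measure on its support. For a continuous node, let $\psi_i$ have density $m$ within $\log^4m/m$ of a true threshold and density $1$ elsewhere on $[0,1]$. Each $\psi_i$ has mass at most $C\log^4m$. Let $A_t$ be the integral of $e^{\Gamma}$ over tuples of thresholds, with respect to $\prod_i\psi_i^{\otimes t_i}$. By Markov's inequality and a union bound, outside an event of probability $2^n/\log m$,
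\begin{equation}\label{e:At}
A_t\le e^{\beta(t)}(2C\log^4m)^{|t|}\log m\qquad\text{for all }t.
\end{equation}

A threshold of $\wh\Lambda$ at a continuous node can move through the gap up to the next observation without changing $\Gamma$. Condition on all values of $Z$, all values at finite nodes, and all ranks. This determines which gaps are chosen. Within a true bin of length $p$, the ordered observations are still uniform order statistics. Each chosen gap contains one of their spacings, so its length $\delta$ is below $v/m$ with conditional probability at most $v/p$. The positive part of $\log(1/(m\delta))$ therefore has bounded conditional mean.

By Markov's inequality, the product of the lengths of the $q$ chosen gaps is at least $(m\log m)^{-q}$ with probability $1-O(1/\log\log m)$. All gaps have length $O(\log m/m)$, so at least $s$ chosen gaps lie where $\psi_i$ has density $m$. Counting the orders in which thresholds can be assigned to gaps, we get
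\[
A_t\ge e^{\Gamma(\wh\Lambda)}\,m^s\prod_{i\text{ continuous}}t_i!\,(m\log m)^{-t_i}.
\]
Compare this with \eqref{e:At} and use $t_i!\ge(t_i/e)^{t_i}$.
\end{proof}

The exponential moments come from a theorem of Agrawal \cite[Theorem I.3]{Ag}. It states that if $\wh Q$ is the empirical distribution of $N$ independent draws from a distribution $Q$ on $k$ points, then
\begin{equation}\label{e:ag}
\mathbb E\exp\big(\lambda N\,\KL(\wh Q\|Q)\big)\le(1-\lambda)^{-(k-1)},\qquad0\le\lambda<1 .
\end{equation}
Write $\wh P\phi$ for the sample mean of $\phi$, and define
\[
\Delta_j(\Lambda)=m\big[\wh I(X_j^\Lambda;X_{\Pi_j}^\Lambda)-\wh P\log f_j\big].
\]
For a nonrandom $\Lambda$, let $Y$ be $X$ discretized by $\Lambda\cup\Lo$. Let $N_\pi$ count the observations with $Y_{\Pi_j}=\pi$, and put
\[
S_j=\sum_\pi N_\pi\,\KL(\wh P_{Y_j|\pi}\|P_{Y_j|\pi}).
\]
Since $f_j$ is constant on the cells of $\Lambda\cup\Lo$,
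\begin{equation}\label{e:ident}
m\wh I(Y_j;Y_{\Pi_j})=S_j+m\wh P\log f_j-m\,\KL(\wh P_{Y_j}\|P_{Y_j}).
\end{equation}
Refinement cannot decrease information, so $\Delta_j\le S_j$. Conditioning on the parent columns and applying \eqref{e:ag} gives the first of the bounds
\begin{equation}\label{e:mgf}
\mathbb Ee^{\lambda\Delta_j}\le(1-\lambda)^{-C\prod_{i\in F_j}k_i},\qquad
\mathbb Ee^{\lambda\sum_j\Delta_j}\le(1-\lambda)^{-CK_G}\quad\text{for valid }G.
\end{equation}
For the second, note that $Y$ factors according to any valid graph. The first bound, with $S_j$ in place of $\Delta_j$, then holds conditionally on all earlier columns of $Y$ in a topological order. We integrate out the columns in reverse order.

\begin{proposition}\label{p:min}
Let $(\wh G,\wh\Lambda)$ be a global minimizer of $DL$, selected by any rule that depends only on the ranks of the data. Then it satisfies (b) and (c) of Theorem \ref{t:exact}.
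\end{proposition}

\begin{proof}
Choose a valid $G^\circ\in\mathcal G$ that minimizes $W^\circ=W_{G^\circ}(\Lo)$, and let $W=W_{\wh G}(\wh\Lambda)$. Form $G'$ from $\wh G$ by deleting the arrows into nodes at which $\wh\Lambda$ has one bin. This changes neither $W$ nor the information kept by $\wh\Lambda$, and $K_{G'}(\wh\Lambda)\le2W+n$. There are finitely many families and graphs, so Lemma \ref{l:volume} may be applied to all of them at once.

\emph{The graph is valid.} Apply the lemma with $\Gamma=\Delta_j/2$ to each family of $G'$. Separating the cases $t_i\ge m/\log^2m$ and $t_i<m/\log^2m$ shows that $U(t)\le2|t|\log\log m+nm/\log m$. By \eqref{e:mgf} and the law of large numbers,
\[
m\wh I_{G'}(\wh\Lambda)\le mI_{G'}(\Lo)+o(m)+O(W\log\log m).
\]
On the other hand, \eqref{e:pen} and $DL(\wh G,\wh\Lambda)\le DL(G^\circ,\Lo)$ give
\[
m\wh I_{G'}(\wh\Lambda)\ge m\,\TC(Z)-o(m)+\tfrac12W\log m .
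\]
Thus $I_{G'}(\Lo)\ge\TC(Z)-o(1)$. As there are finitely many graphs, $G'$ is valid, and hence so is $\wh G$.

\emph{The number of thresholds is bounded.} For every valid graph, $\sum_j\log f_j$ is the same function $\phi(z)=\log(P(z)/\prod_iP(z_i))$. Apply the lemma to $G'$ with $\Gamma=\lambda\sum_j\Delta_j$ and $\lambda=1-1/\log m$. By \eqref{e:mgf}, $\beta(t)=O((W+1)\log\log m)$. Both $U(t)$ and $s\log m$ are at most $W\log m$, so dividing them by $\lambda$ changes them by $O(W)$. Therefore
\[
m\wh I_{\wh G}(\wh\Lambda)\le m\wh P\phi+U(t)-s\log m+O((W+1)\log\log m).
\]
Identity \eqref{e:ident} with $Y=Z$, together with \eqref{e:ag}, gives
\[
m\wh I_{G^\circ}(\Lo)\ge m\wh P\phi-O(\log\log m).
\]
Let $s^\circ$ be the number of true thresholds at continuous nodes. These nodes have $m_i=m$, so
\[
\pen_{\wh G}(\wh\Lambda)\ge U(t)-|t|+\tfrac12W\log m,\qquad
\pen_{G^\circ}(\Lo)\le(s^\circ+\tfrac12W^\circ)\log m+O(1).
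\]
Insert these four bounds in $DL(\wh G,\wh\Lambda)\le DL(G^\circ,\Lo)$. The terms $U(t)$ cancel, leaving
\begin{equation}\label{e:key}
\tfrac12(W-W^\circ)+(s-s^\circ)\le O\Big(\frac{(W+1)\log\log m}{\log m}\Big).
\end{equation}
Since $s\ge0$, it follows that $W=O(1)$.

\emph{The number of thresholds is correct.} Lemma \ref{l:locate} now applies to $(\wh G,\wh\Lambda)$ with $h=1$. Each true threshold has its own threshold of $\wh\Lambda$ within distance $O(\log^3m/m)$. Hence $s\ge s^\circ$ and
\[
W\ge W_{\wh G}(\Lo)\ge W^\circ .
\]
These are integers, so \eqref{e:key} forces equality in both places. The second equality is (b). The first gives (c), because $W_G$ is strictly increasing in each $k_i$.
\end{proof}

\subsection{Following the Search}

The idea of locating a change coarsely and then searching near it is familiar in change-point estimation \cite{LBM}. Lemma \ref{l:locate} lets us do this at all nodes together.

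\begin{proof}[Proof of Theorem \ref{t:exact}]
For each graph there are $O(\log m)$ rounds. Each round marks $O(b\log^4m)$ candidates and so scores $(\log m)^{O(b)}$ policies. A score takes time $O(m\log m)$. This proves the bounds on the work.

Let $(\wh G,\wh\Lambda)$ denote the output of the search if that is a global minimizer, and the first global minimizer in a fixed order otherwise. This rule depends only on ranks, so Proposition \ref{p:min} applies. It remains to show that the last round of the run for $\wh G$ examines $\wh\Lambda$.

For $h\le2m/\log^4m$, form $\Lambda_h$ from $\Lo$ by rounding the ranks at continuous nodes down to multiples of $h$. The two policies have the same penalty and differ on $O(h)$ observations. Changing one observation changes $m$ times an empirical entropy by $O(\log m)$. Hence, for a constant $a$,
\[
DL(\wh G,\Lambda_h)\le DL(\wh G,\Lo)+ah\log m .
\]
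We claim that round $h$ examines $\Lambda_h$, which has at most $b$ thresholds for large $m$. If $h\ge m/\log^4m$, this holds because every multiple of $h$ is marked. For smaller $h$, assume that round $2h$ examined $\Lambda_{2h}$. By Lemma \ref{l:locate}, the winner of that round has a threshold within $O(h\log^3m)$ ranks of each true threshold. All thresholds of $\Lambda_h$ are therefore marked in round $h$, which proves the claim.

In particular, the winner of the round $h=2$ has a threshold within $O(\log^3m)$ ranks of each true threshold. By Proposition \ref{p:min} and \eqref{e:dev1}, every threshold of $\wh\Lambda$ is within $O(\log^3m)$ ranks of a true one. So the round $h=1$ examines $\wh\Lambda$.
\end{proof}

Some finite nodes may be held at their original values, as in \cite{CTL}. At such nodes we take $Z_i=X_i$, keep all thresholds, and do not count them toward $b$. The proof is unchanged, and the second property of an exploded distribution is needed only at the other nodes.

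\section{Minimizing the Score for General Data}

We now drop the assumption that a correct discretization exists. The graph $G$ is given, $d\ge1$, and we omit the subscript $G$. In running times we treat logarithms as exact. Computing them to polynomially many bits adds only an exponentially small error to the losses.

\subsection*{Fractional Threshold Search Strategy}

The input includes a budget of $k_i$ bins for each node and a number $\eps>0$. Let $K(k)=\sum_j\prod_{i\in F_j}k_i$. There is a variable $x_{iu}\ge0$ for each candidate $u$ of node $i$. There is also a variable $y_B\ge0$ for each box $B$ of each family whose sides $B_i$ are bins with endpoints at candidates or at $\pm\infty$. We require that $y$ be a fractional grid, that
\[
|y|\le K(k),\qquad\sum_ux_{iu}\le k_i-1\quad\text{for every }i,
\]
and that
\begin{equation}\label{e:link}
\sum\{y_B: v\in B,\ B_i\text{ has right endpoint }u\}\le x_{iu}
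\end{equation}
for every family, every member $i$, every candidate $u$ of node $i$, and every point $v$ with $v_i=u$. Conditions (F1), (F2) and \eqref{e:link} need only be checked at points whose coordinates are observed values. Thus there are $nm^{O(d)}$ variables and linear constraints.

\strategy{Find $(x,y)$ that minimizes $\wh L(y)$ under these constraints, and put
\[
\alpha=\frac{\eps}{(1+\eps)(d+1)}.
\]
At each node $i$, scan the candidates from left to right, adding up the $x_{iu}$. Whenever the sum reaches $\alpha$, keep the current candidate and reset the sum to zero. Return the policy $\wt\Lambda$ formed by the kept candidates.}

The strategy takes time $(nm)^{O(d)}$, and the number of thresholds it keeps at node $i$ is at most
\begin{equation}\label{e:count}
(k_i-1)/\alpha=(d+1)(1+1/\eps)(k_i-1).
\end{equation}
Write $\Lambda\preceq k$ if $\Lambda$ has at most $k_i$ bins at each node $i$.

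\begin{theorem}\label{t:approx}
The following hold for every data set.
\begin{enumerate}
\item[(a)] $\wh L(\wt\Lambda)\le(1+\eps)\min_{\Lambda\preceq k}\wh L(\Lambda)$.
\item[(b)] At most $(\log_2m+3)^n$ runs of the strategy produce a policy whose excess length is at most $7(2d+4)^{d+1}\min_\Lambda E(\Lambda)$.
\end{enumerate}
\end{theorem}

If the data are continuous, each observed value determines its entire row. The empirical loss is then dominated by noise, and Theorem \ref{t:approx} says little. The next theorem shows that the same strategy controls the true loss.

\begin{theorem}\label{t:oracle}
Let the observations be independent draws from any distribution for which every $I(X_j;X_{\Pi_j})$ is finite. With probability at least $1-1/m$, for all budgets $k$ and all $\eps\in(0,1/2]$,
\[
L(\wt\Lambda)\le(1+7\eps)\inf_{\Lambda\preceq k}L(\Lambda)+C'_d\,\frac{K(k)\log^2(mn)}{\eps m}.
\]
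The infimum is over arbitrary real thresholds, and $C'_d$ depends only on $d$.
\end{theorem}

No smoothness is assumed, and the distribution need not factor according to $G$.

\subsection{A Closer Look at Rounding}

The scan uses only the weights $x_{iu}$. As a result, it preserves the loss under every distribution simultaneously.

\begin{lemma}\label{l:round}
Let $\wt\Lambda$ be obtained by scanning any feasible $(x,y)$. Then $L(\wt\Lambda)\le(1+\eps)L(y)$ for every distribution with finite information terms, including the empirical one.
\end{lemma}

\begin{proof}
Fix a family and a cell $C$ of $\wt\Lambda$ in that family. The candidates in the interior of the side $C_i$ have total weight $\sum_ux_{iu}<\alpha$. Let $v$ be the point whose $i$th coordinate is the smallest observed value in $C_i$. By (F1), the boxes containing $v$ have total weight one.

If such a box $B$ does not contain $C$, then some side $B_i$ has its right endpoint at a candidate $u$ interior to $C_i$. The box also contains the point obtained from $v$ by changing $v_i$ to $u$. By \eqref{e:link}, the boxes of this kind for a given pair $(i,u)$ have total weight at most $x_{iu}$. Summing over these pairs gives
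\[
\sum_{B\supseteq C}y_B\ge1-(d+1)\alpha=\frac1{1+\eps}.
\]
Since $\ell\ge0$, inequality \eqref{e:super} now yields
\[
\sum_C\ell(C)\le(1+\eps)\sum_By_B\sum_{C\subseteq B}\ell(C)\le(1+\eps)\sum_By_B\ell(B).
\]
Add over the families.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
A policy $\Lambda\preceq k$ gives a feasible point, with weight one on its thresholds and its cells. Any discretization $\Lambda\preceq k$ divides the sample in the same way as some such policy. The optimal $y$ therefore satisfies $\wh L(y)\le\wh L(\Lambda)$, and Lemma \ref{l:round} gives (a).

For (b), take $\eps=d+1$. Try all budgets in which each $k_i-1$ is zero or a power of two less than $2m$, and keep the best output. Let $\Lambda^*$ minimize $E$, with threshold counts $t_i^*$. One of the budgets has $t_i^*\le k_i-1\le2t_i^*$ for all $i$. For this budget, $\wh L(\wt\Lambda)\le(d+2)\wh L(\Lambda^*)$. By \eqref{e:count}, node $i$ receives at most $(2d+4)t_i^*$ thresholds, so $W(\wt\Lambda)\le(2d+4)^{d+1}W(\Lambda^*)$. Now apply \eqref{e:pen}.
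\end{proof}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
Let $\Lambda\preceq k$. As above, the optimal $y$ has $\wh I(y)\ge\wh I(\Lambda)$. Both fractional grids have total weight at most $K(k)$, so Lemma \ref{l:unif} gives
\[
L(y)-L(\Lambda)=I(\Lambda)-I(y)\le\eps L(y)+\eps L(\Lambda)+2C_d\frac{K(k)T^2}{\eps m}.
\]
Solve for $L(y)$ and apply Lemma \ref{l:round} to the true distribution. The resulting coefficient of $L(\Lambda)$ is $(1+\eps)^2/(1-\eps)$, which is at most $1+7\eps$ for $\eps\le1/2$.
\end{proof}

\subsection{Limits on Any Efficient Search}

\begin{theorem}\label{t:hard}
Assume that $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] Fix $d\ge4$ and put $q=d-1$. Let $G$ consist of one child and its $d$ parents, with no other arrows. No polynomial-time algorithm approximates $\min_\Lambda E(\Lambda)$ within the factor $\frac1{28}(q/178)^q$. Nor can such an algorithm achieve Theorem \ref{t:approx}(a), with any finite factor in place of $1+\eps$, using at most $(q/178)k_i$ bins at each node $i$.
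\item[(b)] If the graph is part of the input, no polynomial-time algorithm approximates $\min_\Lambda E(\Lambda)$ within $m^{1/9}$, even for $d=3$.
\end{enumerate}
\end{theorem}

We use the following theorem of Dinur, Guruswami, Khot and Regev \cite{DGKR}. Fix $s\ge3$ and $\gamma<s-1$. A Boolean formula can be mapped in polynomial time to an $s$-uniform hypergraph and an integer $N$, so that the smallest vertex cover has size at most $N$ if the formula is satisfiable, and at least $\gamma N$ otherwise.

\begin{proof}
Call a policy \emph{lossless} if $\wh L=0$. In both constructions, each child is a nonconstant binary function of its parents, and each row is repeated $R$ times. A policy is then lossless exactly when it keeps both values of each child and no cell of that child's parents contains both values. Every other policy has $m\wh L\ge2R\log2\ge R$.

\emph{Construction for (a).} From one formula, build an $s$-uniform hypergraph $\mathcal H_s$ with $\gamma=s/2$ for each $s=3,\dots,q$. By taking disjoint copies, arrange that they share the same $N$. For $s=1,2$, let $\mathcal H_s$ consist of $N$ disjoint edges of size $s$. If the formula is satisfiable, every $\mathcal H_s$ has a cover of size at most $N$. Otherwise every cover of every $\mathcal H_s$ has size at least $sN/2$. Discard isolated vertices and number all the remaining vertices, of all the hypergraphs, consecutively from $1$.

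Call the parents $X_0,\dots,X_q$ and the child $Y$. List all pairs $(e,\sigma)$ in which $e$ is an edge of some $\mathcal H_s$ and $\sigma:e\to\{1,\dots,q\}$ is injective. Let $M$ be their number. The $a$th pair contributes two rows with $X_0=a$:
\[
Y=0,\ \ X_{\sigma(v)}=v\ \ (v\in e)\qquad\text{and}\qquad Y=1,\ \ X_{\sigma(v)}=v+1\ \ (v\in e).
\]
All other parents equal $1$ in both rows. Add $M$ rows with $X_0=M+1,\dots,2M$, alternating values of $Y$, and all other parents equal to $1$. Put
\[
A=M\,(q!)^2(N/12)^q .
\]
Repeat every row $R$ times, where $R$ is polynomially bounded and satisfies $R\ge\frac12A\log(3MR)$. Then $m=3MR$.

\emph{If the formula is satisfiable,} keep all thresholds of $X_0$ and $Y$. At each of $X_1,\dots,X_q$, use the union of the $q$ small covers as the set of thresholds. This policy is lossless and has $k_i\le2qN$ for $1\le i\le q$. Hence $W\le2\prod_{i=0}^qk_i\le4M(2qN)^q$, and \eqref{e:pen} gives
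\[
E\le14M(2qN)^q\log m .
\]

\emph{If the formula is not satisfiable,} consider a lossless policy with threshold sets $\Lambda_1,\dots,\Lambda_q$ at $X_1,\dots,X_q$. The added rows force $k_0\ge M$. Let $V_s$ be the set of vertices of $\mathcal H_s$ that are missing from fewer than $s$ of these $q$ sets.

The set $V_s$ is a cover. Otherwise there is an edge $e$ each of whose $s$ vertices is missing from at least $s$ of the sets. We could then greedily choose an injective $\sigma$ with $v\notin\Lambda_{\sigma(v)}$ for all $v\in e$, and the two rows for $(e,\sigma)$ would share a parent cell. Thus $|V_s|\ge sN/2$.

Among any $l$ of the threshold sets, each vertex of $V_s$ appears at least $l-s+1$ times. Their total size is therefore at least
\[
\sum_{s=1}^l(l-s+1)\frac{sN}2=\frac{l(l+1)(l+2)N}{12}.
\]
So the $l$th smallest set has size at least $l^2N/12$, and
\begin{equation}\label{e:prod}
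\prod_{i=1}^qk_i\ge(q!)^2(N/12)^q\ge\Big(\frac{q^2N}{12e^2}\Big)^q .
\end{equation}
A lossless policy thus has $W\ge A$ and $E\ge\frac12A\log m$. By the choice of $R$, the same bound on $E$ holds for every other policy.

Since $24e^2<178$, the bounds on $E$ in the two cases differ by a factor greater than $\frac1{28}(q/178)^q$. This proves the first assertion. For the second, use budget $2qN$ at $X_1,\dots,X_q$, budget $2M$ at $X_0$, and budget $2$ at $Y$. On a satisfiable formula, the algorithm would return a lossless policy with $\prod_{i=1}^qk_i\le(q^2N/89)^q$. By \eqref{e:prod}, an unsatisfiable formula admits no such policy.

\emph{Proof of (b).} It is NP-complete to decide whether a collection of clauses, each consisting of three distinct unnegated variables, has an assignment with exactly one true variable in every clause \cite{Sch}. Make one node for each variable and one for each clause, and let the parents of a clause be its variables. Let $n$ be the number of nodes and put $M=n^2$. For $a=1,\dots,M$, take a row in which every variable node equals $a$ and every clause node equals $a\bmod2$. Let $R=M^3$, so that $m=n^8$.

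If the assignment exists, keep all thresholds at true variables and at clauses, and none at false variables. This policy is lossless and has $W\le nM$, so $E\le\frac72nM\log m$.

In any lossless policy, each of the $M-1$ thresholds is kept by some parent of each clause. So each clause has a parent with at least $M/3$ bins. If no assignment exists, some clause has two such parents, and $W\ge M^2/9$. Every policy then has
\[
E\ge\min\big(M^3,\tfrac1{18}M^2\log m\big)=\tfrac1{18}M^2\log m .
\]
The ratio between the two cases is at least $n/63=m^{1/8}/63$, which exceeds $m^{1/9}$ for large $n$.
\end{proof}

\section{Conclusions}

When a correct discretization exists, the score of Friedman and Goldszmidt recovers it at all nodes from a random sample, along with a valid graph. The global minimizer can be found with $m^{o(1)}$ scores, although continuous data admit $2^{n(m-1)}$ policies. This result is asymptotic, with the distribution and the number of nodes fixed. For exactly exploded data at a single node with few values, the rule of \cite{CTL} remains the cheaper one.

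For general data, the fractional strategy comes arbitrarily close to the least information loss at the price of a constant factor in the number of thresholds, and that factor must grow linearly with $d$. For the excess length on fixed graphs, Theorems \ref{t:approx} and \ref{t:hard} place the best worst-case ratio between $(cd)^d$ and $(Cd)^d$ for absolute constants $c$ and $C$. The linear program has polynomial size but is large, and we have not tested it in practice. It remains open whether the same guarantees can be obtained in time nearly linear in $m$, and whether the factor $\log^2(mn)$ in Theorem \ref{t:oracle} can be reduced to a single logarithm.

\begin{thebibliography}{99}\small
\bibitem{Ag} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020. arXiv:1904.02291.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
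\bibitem{CDKW} G. C\u{a}linescu, A. Dumitrescu, H. Karloff and P.-J. Wan. Separating points by axis-parallel lines. \emph{Int. J. Comput. Geom. Appl.} 15, 2005.
\bibitem{CWK} Y.-C. Chen, T. A. Wheeler and M. J. Kochenderfer. Learning discrete Bayesian networks from continuous data. \emph{J. Artificial Intelligence Res.} 59, 2017. arXiv:1512.02406.
\bibitem{CN} B. S. Chlebus and S. H. Nguyen. On finding optimal discretizations for two attributes. In \emph{Rough Sets and Current Trends in Computing}, 1998.
\bibitem{CTL} J. N. Corcoran, D. Tran and N. D. Levine. An efficient search strategy for aggregation and discretization of attributes of Bayesian networks using minimum description length. arXiv:1404.0752, 2014.
\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34, 2005. arXiv:cs/0304026.
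\bibitem{FG} N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. In \emph{Proc. ICML}, 1996.
\bibitem{GIK} D. R. Gaur, T. Ibaraki and R. Krishnamurti. Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. \emph{J. Algorithms} 43, 2002.
\bibitem{KT} L. Kozma and J. Tan. Exact algorithms for optimal discretization. arXiv:2608.25197, 2026.
\bibitem{LBM} Z. Lu, M. Banerjee and G. Michailidis. Intelligent sampling for multiple change-points in exceedingly long time series with rate guarantees. Preprint, 2017.
\bibitem{MC} S. Monti and G. F. Cooper. A multivariate discretization method for learning Bayesian networks from mixed data. In \emph{Proc. UAI}, 1998. arXiv:1301.7403.
\bibitem{MS} S. Muthukrishnan and T. Suel. Approximation algorithms for array partitioning problems. \emph{J. Algorithms} 54, 2005.
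\bibitem{Sch} T. J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.
\end{thebibliography}

\end{document}
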